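# Recall Beyond the Dimension: The Capacity of Residual Memory Reading

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory reader can deliver an evidence set only if some query makes it select that set. Top-$K$ retrieval needs embedding dimension $\min\{2K,P-1\}$ to deliver every set of at most $K$ out of $P$ memories. We ask what dimension is needed by MemPursuit, the residual-guided reader of Feng and Fan (2026), and show that the answer is nearly quadratically smaller. With zero or sufficiently small ridge, dimension $O(\sqrt K\log P)$ suffices for every set, and $O(\sqrt K)$ suffices for 99% of the $K$-sets. Each memory and each query is one unit vector, and the store contains no auxiliary entries. The square root is optimal: without ridge, a store in dimension $d$ returns at most $200^dP^{d^2-1}$ sets of a given size. This bound fails for every positive ridge. In that case, three dimensions suffice to return any choice of one memory from each of $K$ clusters of any size.

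## 1 Introduction

Long-term agents assemble a small context from a large store of embedded memories. The geometry of the store limits which contexts can appear, however good the query encoder is (Weller et al., 2025). For pointwise reading this limit is known exactly. Delivering every set of at most $K$ memories by inner-product ranking takes $\min\{2K,P-1\}$ dimensions (Wang et al., 2026).

MemPursuit (Feng and Fan, 2026) reads the same embeddings differently. It fits the query by a convex combination of the selected memories and adds the memory best aligned with the residual. Its coverage guarantee concerns one query whose required facts are well separated. We consider all queries against one store: *which contexts can this reader produce?*

Carathéodory's theorem suggests that $K$ freely chosen memories should still need about $K$ dimensions. Two details of MemPursuit defeat this intuition. First, a memory stays in the context after its weight drops to zero, so the same coordinates can select several batches of memories in turn. Second, the ridge penalty lets arbitrarily many memories influence the residual at once.

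We make three contributions:

- **Every evidence set in fewer dimensions.** Dimension $O(\sqrt K\log P)$ suffices for all sets of size at most $K$. In particular, all nonempty subsets of $P$ memories can be returned in dimension $O(\sqrt P\log P)$, where Top-$K$ reading needs $P-1$.
- **A matching square-root bound.** Without ridge and for $P\ge K^2$, returning 99% of the $K$-sets takes dimension $\Theta(\sqrt K)$.
- **A discontinuity at zero ridge.** Choosing freely from $K$ large clusters takes dimension $\Theta(\sqrt K)$ without ridge, and exactly three with any positive ridge.

## 2 Preliminaries

### 2.1 Reading by residual pursuit

A *store* consists of unit vectors $x_1,\dots,x_P\in\mathbb R^d$, all of which are candidates. For a unit query $q$, a ridge $\lambda\ge0$ and a nonempty set $S\subseteq[P]$, let

$$
\alpha\in\arg\min_{\alpha\ge0,\ \sum_{i\in S}\alpha_i=1}\ \frac12\Big\|q-\sum_{i\in S}\alpha_ix_i\Big\|^2+\frac\lambda2\|\alpha\|^2,
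\qquad r(q,S)=q-\sum_{i\in S}\alpha_ix_i .
$$

Set $r(q,\varnothing)=q$. Starting from $S=\varnothing$, MemPursuit repeatedly adds the index $i\notin S$ maximizing $\langle x_i,r(q,S)\rangle$. All refits are exact.

### 2.2 Capacity as a dimension requirement

A store *returns* $T$ if, for some unit query, the first $|T|$ maximizers are unique and form $T$. Uniqueness prevents a construction from exploiting tie-breaking.

Let $D_\lambda(P,K)$ be the least dimension of a store that returns every nonempty set of size at most $K$. Let $D^{\rm most}_\lambda(P,K)$ be the least dimension of a store that returns at least 99% of the sets of size $K$. Throughout, $2\le K\le P$.

## 3 The Capacity of MemPursuit

### 3.1 Returning every evidence set

**Theorem 1 (Square-root dimension suffices).** There is $\lambda_0=\lambda_0(P,K)>0$ such that, for $0\le\lambda\le\lambda_0$,

$$
D_\lambda(P,K)=O(\sqrt K\log P),\qquad D^{\rm most}_\lambda(P,K)=O(\sqrt K).
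$$

The implied constants are absolute.

The construction divides the store into about $\sqrt K$ rows, each using a constant number of coordinates. A batch containing one target per row is encoded in a single real number. The pursuit decodes this number digit by digit, selecting one memory per digit.

Selecting a target from a distinguished row then loads the next number. The previous batch loses its weight but remains in the context, which frees its coordinates. About $\sqrt K$ numbers therefore specify $K$ memories. Rows with too many targets are handed to another layer with a different partition, and $O(\log P)$ layers handle every set. Appendix A contains all proofs.

### 3.2 From sign patterns to a dimension bound

Without ridge, each residual is determined by the query and at most $d$ memories. This limits the number of comparisons the reader can make.

**Theorem 2 (Square-root dimension is necessary).** For $\lambda=0$ and $d\ge2$, a store returns at most $200^dP^{d^2-1}$ sets of any given size. Consequently, $D_0(P,K)\ge D_0^{\rm most}(P,K)=\Omega(\sqrt K)$ whenever $P\ge K^2$.

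### 3.3 The effect of the ridge

Feng and Fan introduce the ridge for stability and set $\lambda=10^{-10}$. Its effect on capacity does not vanish as $\lambda\downarrow0$. Divide $P=KB$ memories into $K$ clusters of size $B$, such as $B$ recorded versions of each of $K$ facts. A *transversal* contains one memory from each cluster.

**Theorem 3 (Three dimensions with any ridge).** For every $\lambda>0$ and all $K,B$, some store in $\mathbb R^3$ returns all $B^K$ transversals. For $B$ sufficiently large in terms of $K$, no store in $\mathbb R^2$ does so.

### 3.4 Comparison with pointwise reading

The table gives the required dimension when $P$ is sufficiently large in terms of $K$.

| Sets to be returned | Top-$K$ | MemPursuit, $\lambda=0$ |
|---|---|---|
| All sets of size at most $K$ | $2K$ | $\Omega(\sqrt K)$ and $O(\sqrt K\log P)$ |
| 99% of the $K$-sets | at least $2K$ | $\Theta(\sqrt K)$ |
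| All transversals | at least $2K$ | $\Theta(\sqrt K)$ |

The last two Top-$K$ entries hold because, for fixed $d$ and $K$, halfspaces cut only $O(P^{\lfloor d/2\rfloor})$ sets of size $K$ from $P$ points (Clarkson and Shor, 1989). Our bound for all sets is $o(K)$ whenever $\log P=o(\sqrt K)$.

These gains require high precision, as they would for any reader. If each $K$-set is returned throughout a radius-$\rho$ neighborhood of some unit query, a volume comparison gives $\binom PK\le(1+2/\rho)^d$.

## 4 Related Work

**Dimension requirements for retrieval.** The linear dependence on $K$ goes back to work on sign rank (Alon et al., 1985, 2016), and Wang et al. (2026) give its exact form for retrieval. Weller et al. (2025) prove the packing bound adapted above. Bangachev et al. (2026) show that margin of the optimal order takes dimension $\Theta(K\log(P/K))$. All of these results concern pointwise scoring.

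**From pointwise scores to stronger readers.** Multi-vector embeddings (Jayaram, 2026; Agarwal et al., 2026) and autoregressive rankers (Rozonoyer et al., 2026) are provably more expressive than single-vector ranking. They enlarge the representation or add a learned decoder. Our separation uses one vector per item and a fixed rule, a form of fully corrective Frank–Wolfe (Jaggi, 2013).

**Digit extraction and optimization paths.** Storing many decisions in one number is the bit-extraction idea from neural-network capacity (Koiran and Sontag, 1997; Bartlett et al., 1998). Our triangular coupling is related to Klee–Minty constructions of long regularization paths (Gärtner et al., 2012). We also use the classical squared-polynomial selector, and rapidly decaying coefficients to force a greedy order (Davenport and Wakin, 2010). Theorem 2 follows the sign-counting method of Goldberg and Jerrum (1995). Theorem 3 works in the uniform-weight limit, which is herding (Welling, 2009) without repetition. The new step is to make the refit decode, release and reuse its coordinates while selecting only requested memories.

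## 5 Conclusion

Residual reading can produce far more contexts than pointwise reading in the same dimension. Retaining zero-weight memories reduces the requirement from linear in $K$ to its square root, up to a logarithm for worst-case sets. A positive ridge reduces it to three for transversals. These results concern exact arithmetic and designed embeddings, and do not show that a trained encoder attains this capacity. We leave open whether the factor $\log P$ is necessary, and how $D_\lambda(P,K)$ behaves at a fixed positive ridge.

## A Theoretical Analysis

Fix $k=\max\{\lceil\sqrt K\rceil,100\}$ and $m=2k$. Each small parameter below is chosen after the preceding ones are fixed. There are finitely many target sets and selected sets, so each choice can be made for all of them at once.

### A.1 Setup and reduction to constraint systems

A *system* is a finite family of affine functions $g_i(r)=b_i+\langle a_i,r\rangle$, with *offsets* $b_i$. We may also impose equations $g_p(r)=0$ whose vectors $a_p$ are linearly independent. The *state* of a selected set $S$ is the minimum-norm $r$ satisfying the equations and $g_i(r)\le0$ for $i\in S$.

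A feasible $r$ is the state exactly when it satisfies the KKT conditions. These say that $r=-\sum\alpha_ia_i$, summed over $S$ and the equations, with $\alpha_i\ge0$ and $\alpha_ig_i(r)=0$ on $S$.

A *run* starts from $S=\varnothing$ and repeatedly selects the unselected candidate with the largest score $g_i$ at the current state. We require each maximizer to be unique. We also require that, for each selected set, some solution of the equations satisfies all selected inequalities strictly. Under this Slater condition the state depends continuously on the data. Hence **runs persist under small perturbations**.

A run *settles at* $(A,U)$ if its final state has the following properties:

- All scores are nonpositive.
- $A$ and $U$ are the selected and unselected candidates with score zero, respectively.
- The multipliers on $A$ are positive, and the vectors of $A$ and of the equations are jointly independent.

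**Lemma A.1 (Continuation).** Suppose a run with offsets $b$ and no equations selects $S$ and settles at $(A,U)$. Suppose a run with the same vectors, offsets $b'$, equations on $A$ and candidates $U$ selects $S'$. For small $\tau>0$, the offsets $b+\tau b'$ give a run without equations that selects $S\cup S'$. If the second run settles at $(A',U')$, the combined run settles at $(A\cup A',U')$.

*Proof.* The first $|S|$ selections persist. Let $r$ be the final state of the first run, and $r'$ any state of the second. At $r+\tau r'$ the combined scores are $g_i(r)+\tau g_i'(r')$. They vanish on $A$, equal $\tau g'_i(r')$ on $U$, and lie below a negative constant elsewhere.

The multipliers $\alpha+\tau\alpha'$ remain positive on $A$, so $r+\tau r'$ satisfies the KKT conditions. This gives the claimed selections and final state. For the Slater condition, take a Slater point $r''$ of the second system, and move $r+\tau r''$ slightly in a direction that decreases every score on $A$. ∎

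**Lemma A.2 (Editing a prefix).** For $R\subseteq[P]$, let $E_\omega(R,j)$ be the space of functions $i\mapsto\mathbf 1_R(i)\,\omega^{-i}f(i)$, where $f$ is a polynomial of degree at most $2j$. Fix an integer $e$, a set $J\subseteq R\cap[1,e]$ with $|J|\le j$, and values on $J$. There are members of $E_\omega(R,j)$ taking these values that, as $\omega\to\infty$, tend to $-\infty$ on $(R\cap[1,e])\setminus J$ and to zero outside $R\cap[1,e]$.

*Proof.* Let $f_0$ be the Lagrange interpolant of $\omega^p$ times the prescribed value at each $p\in J$. Then $f_0=O(\omega^e)$ on $[P]$. Take $f(i)=f_0(i)-\omega^{e+1/2}\prod_{p\in J}(i-p)^2$. ∎

A *scheme* consists of vectors $a_1,\dots,a_P$ and a subspace $V\subseteq\mathbb R^P$. The subspace must contain every function $i\mapsto\langle a_i,y\rangle$ and every polynomial in $i$ of degree at most $20k$. The scheme *serves* $T$ if, for some *base* $c\in T$ and offsets $b\in V$, the system

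$$\bar g_i=g_i-g_c\qquad(i\ne c)$$

has a run without equations selecting $T\setminus\{c\}$. Bars always denote subtraction of the base, so $\bar a_i=a_i-a_c$.

Every scheme serves every nonempty $T$ with $|T|\le10k$. Indeed, take $c=\min T$ and $b_i=-M\prod_{j\in T}(i-j)^2-i$ with $M$ large. The state stays at zero, and the targets have the highest scores, all distinct. The *trivial scheme* has $a_i=0$ and $\dim V\le20k+1$.

**Lemma A.3 (Realization).** For every scheme, some store of dimension at most $2\dim V+1$ returns all served sets, for all sufficiently small $\lambda\ge0$.

*Proof.* The $a_i$ span at most $\dim V$ dimensions. Choose $v_i\in\mathbb R^{\dim V}$ so that every $b\in V$ has the form $b_i=\langle v_i,\beta\rangle$. The points $p_i=(a_i,\sigma v_i)$ are distinct for $\sigma>0$.

First consider the ridgeless pursuit on these points, started at the point nearest to the query. For a served set, use the query $p_c+\tau y$ with $y=(0,\beta/\sigma)$. For small $\tau$, the nearest point is $p_c$, and projection onto each selected hull agrees with projection onto its tangent cone at $p_c$. The residual is then the projection of $\tau y$ onto the polar cone. It equals $\tau(y+r)$, where $r$ is the state of the system

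$$b_i-b_c+\langle p_i-p_c,r\rangle .$$

The pursuit scores are $\tau$ times these functions, up to a common additive term. As $\sigma\to0$ this system tends to $\bar g$, so for small $\sigma$ it has the same run.

Now map points and queries to the sphere by

$$p\mapsto\big(\mu p,\sqrt{1-\mu^2\|p\|^2}\big).\tag{1}$$

On the sphere, the first selection is the nearest point. After translation and rescaling by $1/\mu$, which preserve the ridgeless pursuit, the image tends to $(p,0)$ as $\mu\to0$. All selections therefore persist for small $\mu$. They then persist for small $\lambda$, because residuals are continuous at $\lambda=0$. ∎

### A.2 One layer

Partition $[P]$ into *rows* $R_0,\dots,R_m$, each ordered by index. Members of $T$ are called *targets*. A row $l\ge1$ is *light* if

$$|T\cap R_0|>k\quad\text{and}\quad1\le|T\cap R_l|\le k .$$

The other rows $l\ge1$ are *parked*.

**Lemma A.4 (Layer).** There is a map $T\mapsto\partial T\subseteq T$, depending only on the partition, that removes all targets in light rows, at most three from each parked row, and at most $k$ from row 0. For every scheme $(a',V')$, there is a scheme with $\dim V\le\dim V'+24k+2$ that serves $T$ whenever $(a',V')$ serves $\partial T$.

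*Proof.*

**Digits.** Put $t_i=3^{-i}$, $N=3^{P+1}$, and

$$\ell_i(u)=t_i(2u-t_i)=u^2-(u-t_i)^2 .$$

The intervals $I_i=[\tfrac89t_i,t_i]$ for $i\in[P]$ and $I_0=[0,3^{-P-2}]$ are disjoint. All $\ell_i$ are negative on $I_0$. On $I_i$, the function $\ell_i$ is positive and strictly largest, and $\ell_j<0$ for $j<i$.

Work in $\mathbb R\oplus(\mathbb R^3)^m$, with one block per row. Each index $i$ receives a unit vector $\phi_i$ in the block of its row. In row 0 it is $1$, and elsewhere it is

$$\phi_i=\Big(\sqrt{1-\epsilon^2(t_i^2+t_i^{-2})},\ \epsilon t_i,\ \epsilon/t_i\Big).$$

Fix $\epsilon$ so small that, within each row $l\ge1$, any three vectors are independent and

$$\ell_j(u)<\ell_i(u)\langle\phi_i,\phi_j\rangle\qquad(u\in I_i,\ j\ne i).\tag{2}$$

This is possible because any three vectors $(1,t_i,1/t_i)$ are independent and the inner products tend to one.

**Roles.** Split the targets in light rows into $n\le k$ nonempty *batches*, each with at most one member per row. Given a batch, set $u_{m+1}=0$ and define, for $l=m,\dots,1$,

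$$
u_l=\begin{cases}t_i-u_{l+1}/N&\text{if the batch contains }i\in R_l,\\ u_{l+1}/N&\text{if it misses }R_l.\end{cases}\tag{3}
$$

By induction, $u_l\in I_i$ in the first case and $u_l\in I_0$ in the second. The *code* $u_1$ therefore determines the batch. Order the batches by their codes $0<z_1<\dots<z_n$, and let $z_0=0$ be the code of an empty batch 0. If there are no light rows, take $n=0$ when $T\cap R_0=\varnothing$, and otherwise take $n=1$ with an empty batch and $z_1=1$.

The first $n$ targets of row 0 are *leaders*. The first three targets of a parked row, or all its targets if there are fewer, are *pins*. The *tail* of a row consists of the indices after its last leader or its third pin. It is empty if there is no such leader or pin. Let $\partial T$ be the set of targets in tails.

In row 0 and the parked rows, temporarily discard every index that is not a leader, a pin or in a tail. This discards no target. Let $c\in\partial T$ and $b'$ be the base and offsets with which the given scheme serves $\partial T$. We use the same base, and write $U$ for the union of the tails without $c$.

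**Vectors.** For a block vector $y=(y_0,\dots,y_m)$, define

$$u_1(y)=y_0,\qquad u_{l+1}(y)=N\big(u_l(y)-y_{l,3}/\epsilon\big),\tag{4}$$

where $y_{l,3}$ is the third coordinate of $y_l$. Let $(Cy)_0=0$ and $(Cy)_l=(0,2u_l(y)/\epsilon,0)$. The matrix $C$ is strictly block lower triangular.

Let $\Gamma$ be the symmetric matrix with identity diagonal blocks and $\Gamma_{ls}=-\delta^{l-s}C_{ls}$ for $s<l$. It is positive definite for small $\delta$. Put

$$a_i=w_i\Gamma^{1/2}\phi_i,\qquad w_i=\begin{cases}\zeta\eta^i&i\in R_0,\\ \eta^i&\text{otherwise.}\end{cases}$$

We choose $\eta$, then $\delta$, then $\zeta$ sufficiently small. These vectors do not depend on $T$.

A tail vector is a combination $a_i=\sum_p\xi_{ip}a_p$ of the pins, or the last leader, of its row. The coefficients are independent of $\delta$ and $\zeta$. They are $O(\eta)$ because $p<i$. In particular,

$$a_c=\frac{\sum_p\xi_{cp}\bar a_p}{1-\sum_p\xi_{cp}},\qquad \bar a_i=\sum_pL_{ip}\bar a_p\quad(i\in U),\tag{5}$$

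where $L_{ip}=O(\eta)$ is also independent of $\delta$ and $\zeta$.

**Step 1: selecting the pins.** With zero offsets, the empty run settles with all scores zero. We add the pins one at a time by Lemma A.1. Proceed row by row, in increasing order within each row, and begin with the row of $c$ if it is parked.

For the next pin $p$, use offsets $\langle a_i,\bar a_p\rangle$. With equations on the earlier pins, the initial scores are $\langle\bar a_i,\Pi\bar a_p\rangle$. Here $\Pi$ projects onto the orthogonal complement of the earlier pins' barred vectors.

We claim that $p$ is the unique maximizer and that $\Pi\bar a_p\ne0$. By continuity it suffices to check this at $\delta=\zeta=0$. There the rows are orthogonal, and one of three cases holds:

- $a_c=0$;
- $c$ follows $p$ in the same row;
- $a_c$ lies in the span already projected out, by (5).

In each case, $\eta^{-p}\Pi\bar a_p$ lies in the block of $p$. As $\eta\to0$, it tends to the nonzero component of $\phi_p$ orthogonal to the earlier pins of that row. Every other remaining candidate in the row follows $p$. Thus $p$ has a positive score of order $\eta^{2p}$, and all other scores are $O(\eta^{2p+1})$.

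After $p$ is selected, the state is $-\bar a_p$. All scores vanish and $p$ has multiplier one, so the induction continues.

**Step 2: decoding a batch.** Impose equations on the pins. For $i\in R_l$, use the offset $w_i\delta^l\beta_i$, where

$$
\beta_i=\begin{cases}-t_i^2&\text{in light rows},\\0&\text{in parked rows},\\z_j&\text{at the }j\text{th leader},\\z_n&\text{on the tail of row }0.\end{cases}
$$

If $n=0$, skip this step and the next. We first analyze the unbarred system. Suppose the selected set consists of the first $j$ leaders and some targets of light rows. A Slater point is obtained by making $\Gamma^{1/2}r$ zero on the parked blocks and very negative in the first coordinate of every other block.

Write the state's multipliers as $\sum_{i\in R_l}\alpha_iw_i\phi_i=\delta^ly_l$. For $i\in R_l$, the score is $w_i\delta^ls_i$, where

$$s_i=\beta_i+\langle\phi_i,v_l-y_l\rangle,\qquad v_l=(Cy)_l+\sum_{s>l}\delta^{2(s-l)}C_{sl}^{\top}y_s .$$

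Let $Q_l$ be the set of $\rho$ such that $\beta_i+\langle\phi_i,\rho\rangle$ is nonpositive at the selected indices of row $l$ and zero at its pins. The KKT conditions say that

$$y_l=v_l-\operatorname{proj}_{Q_l}(v_l).$$

The right side is 1-Lipschitz in $v_l$. At $\delta=0$ these equations are triangular and have a unique solution $y^0$. Induction on $l$ gives $\|y-y^0\|=O(\delta^2\|y\|)$, so $y\to y^0$ as $\delta\to0$. Neither vector depends on $\eta$ or $\zeta$.

We now evaluate the limit. In row 0 we have $y_0=z_j$ and $s_i=\beta_i-z_j$. If there are no light rows, nothing more is needed.

Otherwise each parked row has zero or three pins. Then $y_l=0$ or $y_l=v_l$, and in both cases $u_{l+1}=Nu_l$. In a light row, $s_i=\ell_i(u_l)-\langle\phi_i,y_l\rangle$, and we use three facts.

1. If $u_l\in I_0$, then $y_l=0$, all $s_i$ in the row are negative, and $u_{l+1}=Nu_l$.
2. If $u_l\in I_i$ for a selected $i\in R_l$, then (2) shows that $y_l=\ell_i(u_l)\phi_i$ and that all other scores in the row are negative. Equation (4) gives $u_{l+1}=N(t_i-u_l)$.
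3. If $u_l\in I_i$ for an unselected $i\in R_l$, then $s_{i'}<0$ for all $i'<i$ in the row, since the row's vectors have positive inner products. Moreover $s_i>0$. Otherwise adding $i$ would leave $y_l$ unchanged. Fact 2 would then give $y_l\ne0$ with every previously selected constraint slack, contradicting the KKT conditions.

These recursions invert (3). The values $u_l$ therefore follow the code of batch $j$ up to and including the first row whose batch member is unselected.

**Step 3: selecting the leaders and batches.** We pass to the barred system. If $c$ is in a parked row, the equations on that row force $g_c=0$ in both systems, by (5). The two systems then agree, and all parked tails have score zero.

If $c\in R_0$, add $w_c(z_n-z_j)$ to the offset of leader $j$. For a leader with index $i$, the new function $\bar g_i$ is the old $g_i$ times $1-w_c/w_i>0$, so its constraint is unchanged. The pin equations and the constraints of light rows change by $O(\zeta)$. The states thus converge to the unbarred states as $\zeta\to0$. A parked tail index has score $(\sum_p\xi_{ip}-1)g_c=O(w_c)$.

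Suppose batch $j$ is unfinished, and let $i\in R_l$ be its first unselected member in row order. It has a positive score of order $\eta^i\delta^l$, and it beats every other candidate:

- Candidates in earlier light rows, or earlier in row $l$, have negative scores.
- Later candidates in row $l$ have scores $O(\eta^{i+1}\delta^l)$.
- Later light rows have scores $O(\delta^{l+1})$, and all remaining scores are $O(\zeta)$.

Now suppose batch $j<n$ is finished. All candidates in light rows have negative scores. The next leader, with index $i$, has a positive score of order $\zeta\eta^i$, because $z_{j+1}>z_j$. Every other score is at most $O(\zeta\eta^{i+1})$, since $c$ follows all leaders whenever it lies in row 0. Hence that leader is selected.

The run therefore selects all leaders and batches. At the end, the last leader and the last batch have positive multipliers in the limit, and all other indices selected in this step are strictly slack. By independence, the same holds for small parameters. The last leader is then tight, so $g_c=0$ and all tail scores vanish.

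By Lemma A.1, the combined run selects $T\setminus\partial T$ and settles at $(A,U)$. Here $A$ consists of the pins, the last leader and the last batch. The vectors $\bar a_p$ for $p\in A$ are independent, because the $a_p$ are independent and (5) shows that they have the same span.

**Step 4: running the given scheme.** Let $\alpha$ be the final multipliers. Replace $a_i$ by $(a_i,\gamma a_i')$, and add $\gamma^2\langle a'_i,\sum_{p\in A}\alpha_p\bar a_p'\rangle$ to the offsets. For small $\gamma$ the run persists. The added offsets exactly cancel the new coordinates' contribution at the multipliers $\alpha$, so the run still settles at $(A,U)$.

Continue with offsets $\gamma^2b'$ and equations on $A$. Write $r=(\gamma^2\nu,\gamma\rho)$. The equations become $\langle\bar a_p,\nu\rangle=-\bar g_p'(\rho)$, and their minimum-norm solution $\nu(\rho)$ is affine in $\rho$. By (5), the score of $i\in U$ is

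$$\gamma^2\Big(\bar g_i'(\rho)-\sum_pL_{ip}\bar g'_p(\rho)\Big).$$

The state minimizes $\|\rho\|^2+\gamma^2\|\nu(\rho)\|^2$ subject to the selected constraints. As $\gamma\to0$, it converges to the state of an $O(\eta)$ perturbation of the given system. For small $\eta$ and $\gamma$, the run therefore selects $\partial T\setminus\{c\}$. Lemma A.1 yields a run selecting $T\setminus\{c\}$.

**Dimension.** Let $V$ be spanned by $V'$ and the following:

- the $3m+1$ coordinates of $a_i$, whose span includes $w_i\mathbf 1_{R_0}(i)$;
- the $m$ functions $\eta^it_i^2\mathbf 1_{R_l}(i)$ for $l\ge1$;
- the spaces $E_\omega(R_l,3)$ for $l\ge1$, and $E_\omega(R_0,k)$.

By Lemma A.2, the last spaces supply the leaders' offsets and make all discarded indices uncompetitive. For large $\omega$ they change the other offsets arbitrarily little, so the run persists on the full index set. The added dimension is at most $(3m+1)+m+7m+(2k+1)=24k+2$. ∎

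### A.3 Proof of Theorem 1

*Proof.*

**All sets.** Draw $H=\lceil10\log_2P\rceil$ independent partitions. In each, an index independently enters row 0 with probability $1/2$ and otherwise enters a uniformly random other row. Call a partition *good* for a set $W$ of size $10k$ if $W$ has more than $k$ elements in row 0 and meets more than $k$ other rows.

The first condition fails with probability at most $2^k(3/4)^{10k}$, by Markov's inequality for $2^{-|W\cap R_0|}$. The second fails with probability at most $\binom{2k}k(3/4)^{10k}$. Their sum is less than $2^{-k}$. Since $P^{10k}2^{-kH}\le1$, we can fix the partitions so that every $W$ has a good one.

Apply Lemma A.4 to the trivial scheme using partitions $H,H-1,\dots,1$, in that order. The resulting scheme has $\dim V=O(kH)$. Given a nonempty $T$ with $|T|\le K$, put $T_0=T$ and $T_h=\partial_hT_{h-1}$.

If $|T_{h-1}|>10k$, then $T_h$ is nonempty. Indeed, either row 0 has more than $k$ targets and one survives, or there are no light rows and at most $3m+k=7k$ targets are removed.

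Suppose $|T_H|>10k$. Choose $W\subseteq T_H$ of size $10k$ and a partition $h$ that is good for $W$. Then $T_{h-1}$ has more than $k$ targets in row 0. Every other row that meets $T_h$ must therefore contain more than $k$ elements of $T_{h-1}$. There are fewer than $K/k\le k$ such rows, contradicting goodness.

Hence some $T_h$ is nonempty and has size at most $10k$. Every scheme serves it, so the outer $h$ layers serve $T$. Lemma A.3 gives dimension $O(\sqrt K\log P)$.

**Most sets.** If $K\le10k$, the trivial scheme suffices. Otherwise apply one layer to it. The result serves every $T$ satisfying

$$k<|T\cap R_0|\le10k,\qquad |T\cap R_l|\le k\quad(l\ge1),\tag{6}$$

since $\partial T$ is then a nonempty subset of $T\cap R_0$.

Put each index independently in row 0 with probability $4k/K$, and otherwise in a uniformly random other row. For a fixed $K$-set, the expected load is $4k$ in row 0 and at most $k/2$ in each other row. By Chernoff bounds, (6) fails with probability at most $(2k+2)e^{-k/6}<0.01$. Some partition therefore works for 99% of the $K$-sets, and Lemma A.3 gives dimension $O(\sqrt K)$. ∎

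The same layer gives the $O(\sqrt K)$ bound for transversals in Section 3.4. When $K>10k$, place $k+1$ clusters in row 0 and at most $k$ in each other row. Every transversal then satisfies (6).

### A.4 Proof of Theorem 2

*Proof.* For each affinely independent set $A$ of at most $d$ memories, let $\pi_A(q)$ be the projection of $q$ onto its affine hull. Record the signs of these affine functions of $q$:

- the barycentric coordinates of $\pi_A(q)$;
- if $|A|<d$, all differences $\langle x_i-x_j,q-\pi_A(q)\rangle$;
- if $|A|=d$, the signed distance from $q$ to the affine hull, whose sign determines the signs of those differences.

There are at most $M=(d+2)P^{d+1}$ functions.

By Carathéodory's theorem, the projection of $q$ onto the hull of $S$ lies in the relative interior of a simplex with vertex set $A\subseteq S$. It then equals $\pi_A(q)$. We have $|A|\le d$, since otherwise $q$ would lie in the open unit ball.

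Conversely, for $A\subseteq S$, the point $\pi_A(q)$ is that projection whenever its barycentric coordinates are nonnegative and $\langle x_i-x_j,q-\pi_A(q)\rangle\le0$ for all $i\in S$ and $j\in A$. The recorded signs therefore identify a valid $A$ and the next selection. The first selection is determined by the signs of $\langle x_i-x_j,q\rangle$. These $P^2$ further functions fit within the bound $M$, since $(d+1)P^d+P^{d+1}+P^2\le M$.

Stereographic projection turns these functions, after clearing a positive denominator, into polynomials of degree at most two in $d-1$ variables. Warren's bound, in the form given by Goldberg and Jerrum (1995), states that $M\ge s$ polynomials of degree at most $D$ in $s$ variables have at most $(8eDM/s)^s$ sign patterns, zeros included. Counting the pole separately, the number of paths of a given length is at most

$$1+\Big(\frac{16eM}{d-1}\Big)^{d-1}\le200^dP^{d^2-1}.$$

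For $P\ge K^2$ we have $\binom PK\ge P^{K/2}$, which gives $d=\Omega(\sqrt K)$. Likewise, returning all $B^K$ transversals for large $B$ requires $d^2>K$. ∎

### A.5 Proof of Theorem 3

*Proof.*

**Construction.** Label the memories $(t,a)\in[K]\times[B]$ and take $\kappa>0$ small. Assign each memory a position $\theta$ and a key:

| Cluster | Position $\theta_{t,a}$ | Key |
|---|---|---|
| $t=1$ | $\kappa^{K+1}a$ | $0$ |
| $t=2$ | $1+\kappa a$ | $\kappa^{K+2}a$ |
| $t\ge3$ | $-\kappa^ta$ | $-(1+\kappa^ta)/(t-1)$ |

The keys are nondecreasing in position. Define heights $h$ so that the slope between consecutive positions is minus the average of their keys. For any $s$, the increment of $h+s\theta$ between consecutive memories has the sign of $s$ minus that average. Thus, if one memory's key is strictly nearest to $s$, that memory uniquely maximizes $h+s\theta$. Also, all memories of cluster 1 have maximal height.

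For the transversal $(a_1,\dots,a_K)$, put

$$\Phi=\sum_t\theta_{t,a_t}=1+O(\kappa),\qquad z=\theta_{1,a_1}+\kappa^{K+2}a_2 .$$

Use the planar points $(\theta,\sigma h)$ and the query $(z,\Phi/\sigma)$, and lift them to $\mathbb R^3$ by (1). Rescaling by $1/\mu$ turns the ridge into $\lambda/\mu^2$. As $\mu\to0$, the fitted weights therefore tend to the uniform weights.

With uniform weights and $\sigma\to0$, the first selection maximizes $\Phi h-(\theta-z)^2/2$. Its unique maximizer is $(1,a_1)$, which has maximal height and the position nearest to $z$. After $t$ correct selections, the next one maximizes $h+s_t\theta$, where

$$s_t=\frac1\Phi\Big(z-\frac1t\sum_{j\le t}\theta_{j,a_j}\Big).$$

Substitution gives

$$s_1=\kappa^{K+2}\big(a_2+O(\kappa)\big),\qquad s_t=-\frac{1+\kappa^{t+1}a_{t+1}}t+O(\kappa^{t+2})\quad(2\le t<K).$$

In each case the strictly nearest key belongs to $(t+1,a_{t+1})$. Choosing $\kappa$, then $\sigma$, then $\mu$ sufficiently small returns every transversal.

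**Two dimensions do not suffice.** On the circle, let $\psi$ be the angle of the query and $\psi'$ the angle of its nearest memory. The first residual, when nonzero, has direction $(\psi+\psi')/2\pm\pi/2$. As $\psi$ makes one turn, $(\psi+\psi')/2$ increases through one turn.

The nearest memory changes $O(P)$ times during this turn. For either sign, the two memories best aligned with that direction also change $O(P)$ times. Hence there are $O(P)$ possibilities for the first two selections, and $O(P^{K-1})$ returned $K$-sets. Since $P=KB$, this is less than $B^K$ for large $B$. ∎
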